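# On Parallelizing Outer Products of Any Order: The Price of Consistency and Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of sparse outer products of a fixed order $k$ on $K$ processors that all see the input and never communicate. For $k=2$, Campagna, Kutzkov and Pagh assign each output entry to one processor and obtain linear speedup down to the cost of reading the input. The known extension to larger $k$ takes time about $b^{\lceil k/2\rceil}$ on vectors with $b$ nonzeros. We obtain linear speedup and balanced storage for every $k$, up to polylogarithmic terms, by sharing each entry among $O(\log\log K)$ processors.

This amount of sharing is optimal in two models, for history-independent assignments and polynomially large dimension. In the first, $k\ge3$ and each processor's task is performed by a CRCW PRAM in at most $(\log K)^{1/3}$ steps. In the second, $k\ge 2$ and processors read the input once with polynomially sublinear memory.

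For PRAMs with $o(\log b/\log\log b)$ steps, again in polynomially large dimension, we also determine the optimal work exponent for listing a bucket of a nearly $t$-wise independent hash function, for all $k$ and $t$. For large $K$ it is $\lceil k/2\rceil$ when $t=2$, and $4/3$ when $k=2$ and $t=4$. Exact 4-wise independence allows no polynomial saving over $b^k$. As a case study, we estimate the number of frequent $k$-itemsets in one pass, with small additive error, in time nearly linear in the input.

## 1 Introduction

A matrix product is a sum of outer products, one for each column-row pair. Sums of outer products of $k$ vectors arise in the same way when sparse tensors are expanded or $k$-itemsets are counted. A transaction with $b$ items, for example, increments $\binom bk$ counters. The output can be far larger than the input, so it is the output that must be spread over the processors.

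Campagna, Kutzkov and Pagh [8] proposed to broadcast the input and forbid all other communication. They assign entry $(i,j)$ to processor $h_a(i)+h_b(j) \bmod K$. The assignment is *consistent*, meaning that an entry always goes to the same processor, and it is pairwise independent. A processor finds its share of an outer product in time linear in the input and the size of that share.

Three questions follow. Does linear speedup extend to order $k\ge3$? Can the assignment be made more independent at the same cost? Must each processor buffer the input vectors, as it does in [8]?

We show that consistency is the obstacle to both linear speedup and small buffers. Allowing an entry to be split into $O(\log\log K)$ partial sums removes it, and in two models no asymptotically smaller number does. We also find the exact cost of independence. The upper bounds are ordinary sequential algorithms. The lower bounds use no hardness assumption and hold for every hash family, but they restrict either the parallel depth or the working memory of a processor's computation.

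## 2 Background

**Consistent sampling from products.** Listing a bucket of an additive hash function was used for size estimation in [3] and for load balancing in [8]. Kutzkov and Pagh [13] extended it to $k$-subsets of a $b$-set by meeting in the middle. At sampling rate $1/K$ they obtain a pairwise independent sample in expected time $O(b^{\lceil k/2\rceil}\log\log b+b^k/K)$. Swartworth and Woodruff [18] sum over similar samples in time nearly linear in the dimension for orders two and three, and leave higher orders open. We know of no earlier lower bound covering all such samplers.

**Grid partitions.** The HyperCube method [1, 6] hashes each coordinate separately, and handles skew by using different grids for different parts of the data. Boxes are classified by shape in the volume estimator of [7]. Our algorithm uses both ideas. The new points are that shapes can be rounded on a doubly exponential scale and that this scale is optimal.

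**Small-depth lower bounds.** We build on the planting method of Rossman [17] and of Li, Razborov and Rossman [14]. Chukhin [9] traces monomials through a circuit to obtain bounds for hypercliques and Orthogonal Vectors. Lin [15] combines this with resampling of list entries to obtain exponent $\Omega(k)$ for planted $k$-SUM and $k$-XOR in constant depth. We use these ideas too. Here the relation is chosen by the algorithm designer, and the machine is a PRAM with arbitrary instructions, as in [5]. We therefore prove a structural statement about everything such a machine can list.

## 3 Overview of contributions

Call the processors that may receive an entry its *owners*. Our results are as follows.

- **Linear speedup for every order** (Theorem 1). With $O(\log\log K)$ owners per entry, a processor spends time linear in the input plus a $1/K$ share of the product, up to an additive polylogarithmic term. Storage is balanced up to polylogarithmic factors.
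- **A matching lower bound** (Theorem 2). In polynomially large dimension, balanced history-independent schemes need $\Omega(\log\log K)$ owners if they use $b^{\lceil k/2\rceil-\varepsilon}$ work in small depth ($k\ge3$), or $b^{1-\varepsilon}$ memory in one pass ($k\ge2$).
- **The cost of independence** (Theorem 3). In small depth and polynomially large dimension, listing a bucket of a nearly $t$-wise independent function takes work $b^{k\pm o(1)}/\min(K,b^{\gamma})$ for an explicit $\gamma=\gamma(k,t)$. In particular, the exponent of [13] is optimal in this model.
- **Frequent itemsets** (Theorem 4). The factor $b^{\lceil k/2\rceil}$ in the counting algorithm of [13] can be replaced by $b$, at a greater cost in the accuracy parameters.

For large $K$, the work exponents of Theorem 3 include:

| independence | $k=2$ | general $k$ |
|---|---|---|
| nearly 2- or 3-wise | $1$ | $\lceil k/2\rceil$ |
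| nearly 4-wise | $4/3$ | $\max(\lceil k/2\rceil,\,2k/3)$ |
| nearly $t$-wise, $t$ a square | $2-\frac{2}{\sqrt t+1}$ | $k-\frac{k}{\sqrt t+1}$ for even $k$ |
| exactly 4-wise | $2$ | $k$ |

We do not claim these lower bounds for unrestricted sequential algorithms. Indeed, the recent 3SUM algorithm [2] tests in truly subquadratic time whether a bucket of the additive hash function on triples is empty.

## 4 Preliminaries

**Notation.** The order $k\ge2$ is constant, and hidden constants may depend on $k,t,c,\varepsilon$. The dimension $n$ and the number of processors $K$ are powers of two with $4\le K\le n^k$.

An outer product is nonzero on a box $A=A_1\times\dots\times A_k\subseteq[n]^k$. We call the box an *update*, the $A_i$ its *sides*, and its elements *entries*. The input size is $\|A\|=\sum_i|A_i|$. Numerical values play no role, since they are easily computed once an entry is listed.

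We write $x_I$ for the coordinates of $x$ in $I$, and $x_{-i}$ for all but the $i$th. The uniform probability measure on any finite set is denoted $\mu$. Evaluating an $O(\log n)$-wise independent hash function counts as one operation; with polynomials this hides a factor $O(\log n)$.

**Schemes.** In a *scheme*, the processors share a random seed. On update $A$, processor $P$ lists a subset of $A$ determined by $P$, $A$ and the seed. For every $A$ and $x\in A$, some processor must list $x$ with probability at least $3/4$. The scheme is *exact* if the lists always partition $A$.

For a given seed, the *owners* of $x$ are the processors that list it on some update. The scheme is *consistent* if no entry has two owners. It is *$\lambda$-balanced* if the following holds for every fixed stream of at most $n$ updates with $Z$ distinct entries: with probability at least $1-1/(8k)$, no processor lists more than $\lambda(Z/K+1)$ distinct entries.

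**Shallow programs.** A *$(W,\tau)$-program* is a priority CRCW PRAM with $W$ threads that runs for $\tau$ steps. In each step a thread reads a cell, changes state, and may write a cell. The lowest-numbered writer wins. Words, addresses and states have $w$ bits, where $w\ge\max(k\log n,\log W,\tau)$ and $w=(\log n)^{O(1)}$.

The transition functions and the initial memory are arbitrary and may depend on the seed. The sides are given in arrays, and listed entries are written to a separate output area. For updates with sides of size $b$ we assume $W\ge b$, and call the program *shallow* if $\tau\log\log n=o(\log b)$.

**Two standard tools.** Iterating Håstad's switching lemma [12] gives the following. Take an AND/OR circuit with $s$ gates and depth $d$. Leave each variable free with probability $\theta=(c_0h)^{-d}$, where $c_0$ is an absolute constant, and fix the others uniformly. Except with probability $s2^{-h}$, every gate then has a decision tree of depth at most $h$.

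The second tool is *compaction*. At most $m$ marked items of an array can be copied to an array of length $O(m\log n)$ in $O(1)$ steps, using $O(\log n)$ threads per cell. Each item writes itself to a random cell in each of $O(\log n)$ tables of size $2m$, and keeps its first surviving copy. For arrays of polynomial length, the failure probability is $n^{-c}$ for any desired constant $c$.

## 5 Our approach

**The algorithm.** The seed consists of independent $r$-wise independent functions $f_1,\dots,f_k:[n]\to[K]$ and $g:[n]^k\to[K]$, where $r=\Theta(\log n)$. Processor names are strings of $\log K$ bits. On update $A$, each processor does the following.

1. Let $b=\max_i|A_i|$. Let $s$ be the largest of $2,4,16,256,\dots$ (repeated squaring) that is at most $\max(2,\min(K,b^{1/(2k)}))$.
2. Let $m_i'$ be the largest of $1,s,s^2,\dots$ not exceeding $\max(1,|A_i|/r)$, replaced by $K$ if it is larger than $K$.
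3. For $i=1,\dots,k$ put $m_i=\min(m_i',\,K/(m_1\cdots m_{i-1}))$. Call $(m_1,\dots,m_k)$ the *type* of $A$, and put $M=\prod_i m_i$.
4. Entry $x$ belongs to the processor whose name consists of the first $\log m_i$ bits of $f_i(x_i)$, for $i=1,\dots,k$, followed by the first $\log(K/M)$ bits of $g(x)$.
5. Scan each $A_i$ and keep the set $B_i$ of indices whose hash bits match the processor's name. Enumerate $B_1\times\dots\times B_k$ and list the entries whose $g$-bits also match.

**Hashing a union of boxes.** A grid can balance an arbitrary set badly. It balances a union of boxes well, provided their sides are longer than the sides of the grid.

**Lemma 1.** *Let $X$ be a union of boxes whose $i$th sides have at least $b_i$ elements. Let $f_i:[n]\to[m_i]$ and $g:[n]^k\to[m_0]$ be independent and $r$-wise independent. Let $Y$ count the $x\in X$ for which $g(x)$ and all $f_i(x_i)$ take prescribed values, and put $p=1/(m_0m_1\cdots m_k)$. Then*
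$$E[Y^r]\le(r+\kappa p|X|)^r,\qquad \kappa=\prod_{i:\,m_i>1}\Big(1+\frac{r m_i}{b_i}\Big).$$

*Proof.* Fix $I$ and $x_I$. Every $y$ with $(x_I,y)\in X$ lies in a box, so it extends to at least $\prod_{i\in I}b_i$ elements of $X$. Hence at most $|X|/\prod_{i\in I}b_i$ elements of $X$ agree with $x_I$.

Expand $Y^r$ as a sum over sequences of $r$ entries. Condition on fewer than $r$ given entries being counted, and sum the conditional probability over the next entry $x$. Repeated entries contribute at most $r$.

For a new entry, let $I$ be the set of $i$ such that $m_i>1$ and $x_i$ has already occurred in coordinate $i$. Its conditional probability is $p\prod_{i\in I}m_i$. There are at most $|X|\prod_{i\in I}(r/b_i)$ such entries. Summing over $I$ gives $\kappa p|X|$, and induction on the length of the sequence finishes the proof. ∎

## 6 Analysis

### Load balancing

**Theorem 1.** *For every constant $c$, the scheme of Section 5, with a suitable $r=\Theta(\log n)$, is exact and gives each entry $\rho=O(\log\log K)$ owners at most. For every fixed stream of at most $n^c$ updates with $Z$ distinct entries, with probability at least $1-n^{-c}$:*

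- *every processor handles every update $A$ in time $O(\|A\|+|A|/K+\log^{2k}n)$;*
- *every processor lists $O(\rho(Z/K+\log n))$ distinct entries in total.*

*Proof.* Exactness is immediate. There are at most $1+\log\log K$ values of $s$, and maximality of $s$ gives $s^{4k}>\min(K,b)$. So for a given $s$, each $m_i'$ is $K$ or one of $s^0,\dots,s^{4k-1}$. The number of types is thus at most $\rho=(4k+1)^k(1+\log\log K)$. An entry has one owner for each type.

Whenever $m_i>1$ we have $|A_i|\ge rm_i$. Lemma 1 therefore applies with $\kappa\le2^k$ to any union $X$ of updates of one type. By Markov's inequality,
$$\Pr\big[Y>2(r+2^kp|X|)\big]\le2^{-r}.\tag{1}$$
Apply (1) to the union of all updates of a type, with $p=1/K$. Summing over types gives the storage bound.

For the time, apply (1) to $X=A$ with $m_0=1$. It gives $\prod_i|B_i|=O(r+|A|/M)$, which suffices if $M=K$. If $M<K$, then no truncation occurred in steps 2 and 3, so $|A_i|/m_i<sr$ for all $i$. Hence
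$$|A|/M<(sr)^k\le(2^k+\sqrt b)\,r^k=O(b+r^{2k}).$$
A union bound over processors, updates and types completes the proof. ∎

The value of an entry is the sum of at most $\rho$ partial sums, which can be added after the stream ends.

For comparison, a consistent scheme results from splitting $x=(u,v)$ into halves and hashing to $h_a(u)+h_b(v)$. As in [8, 13], it takes time about $b^{\lceil k/2\rceil}+b^k/K$. With $r$-wise independent $h_a,h_b$ it is $O(\log^2n)$-balanced: in the proof of Lemma 1, all but $r^2$ choices of the next entry have conditional probability $1/K$.

### What a shallow program can list

Fix a power of two $b\le n/2$ and cut $[n]$ into $b$ equal blocks. A *$b$-input* $z$ has $kb$ positions. Position $(i,j)$ holds an element of block $j$, and side $i$ consists of the elements in positions $(i,\cdot)$.

Let $z$ be a uniform $b$-input and $x$ an independent uniform entry. To *plant* $x_i$ is to write it in the position of its block on side $i$. Let $z^{x_I}$ be $z$ with $x_i$ planted for all $i\in I$. This is again a uniform $b$-input, and $x$ is a uniform entry of $z^x$.

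A function $F$ of the input is *sensitive to $x_I$ at $z$* if, for some value $a$,
$$\sum_{Q\subseteq I}(-1)^{|I\setminus Q|}\,[F(z^{x_Q})=a]\ne0.$$
The sum is the coefficient of the monomial $\prod_{i\in I}\xi_i$ in the multilinear polynomial for $[F=a]$, where $\xi_i$ indicates that $x_i$ is planted. Adding and multiplying these polynomials gives two rules for nonempty $I$.

- **(S1)** If $F$ is sensitive to $x_I$, and its indicators are affine combinations of indicators of other functions, then one of those functions is sensitive to $x_I$.
- **(S2)** If $F$ is a function of $(F',F'')$ and is sensitive to $x_I$, then $I=I'\cup I''$ with $F'$ sensitive to $x_{I'}$ and $F''$ sensitive to $x_{I''}$.

Fix a $(W,\tau)$-program. We describe its computation by functions of the input called *objects*. Arrange the threads as the leaves of a balanced binary tree, and call the set of leaves below a node a *group*. For each step, address $a$, group $G$ and thread $\pi$, define:

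- $\mathrm{read}(a,G)$, the state of the first thread of $G$ that reads $a$;
- $\mathrm{val}(a,G)$, the content of $a$, if some thread of $G$ reads it;
- $\mathrm{new}(a,\pi)$, the next state of $\pi$, if it reads $a$;
- $\mathrm{write}(a,G)$, the word written by the first thread of $G$ that writes to $a$.

Each is *blank* if there is no such thread. Thread states and cell contents are objects too. A cell is blank if it is not an input cell and has not been written.

At a leaf, read and write are functions of the thread's state. At other nodes they are functions of their values at the two children. The object $\mathrm{val}(a,G)$ is a function of $\mathrm{read}(a,G)$ and of val at the parent, or of the cell itself at the root. The object $\mathrm{new}(a,\pi)$ is a function of read and val at the leaf $\pi$. The next content of a cell is a function of its old content and of write at the root. This gives three properties.

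- **(O1)** The objects can be ordered so that each is a constant, an input position, a function of one earlier object, a *binary operation* on two earlier objects, or a state equal to the unique nonblank $\mathrm{new}(a,\pi)$. Each object is an argument of $O(1)$ binary operations.
- **(O2)** On every input at most $W_1=Ww^{O(1)}$ objects are nonblank. Indeed, a step has $W$ states, at most $kb+\tau W$ nonblank cells, and $O(W\log W)$ other nonblank objects.
- **(O3)** One circuit of depth $O(\tau)$ and size $2^{O(w)}$ computes all bits of all objects. It keeps an indicator for each value of each state and cell. With unbounded fan-in, a step and its objects take constant depth.

**Lemma 2.** *There is $\Lambda_0=w^{O(\tau)}$ such that all but an $n^{-k}$ fraction of $b$-inputs $z$ are* good, *in the sense that for every object $F$ and nonempty $I$,*
$$\mu\{x_I: F\text{ is sensitive to }x_I\text{ at }z\}\le\Lambda_0b^{-|I|}.$$

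*Proof.* Let $z'$ be an independent uniform $b$-input. Introduce a Boolean variable for each position, indicating that $z$ is replaced by $z'$ there. Let $\sigma_F(z,z')$ count the monomials of degree at most $k$ that occur in the polynomial of some indicator of $F$. A uniform $x_i$ is a uniform block together with a uniform value in it. So the measure in the lemma is at most $b^{-|I|}E_{z'}[\sigma_F]$.

Keep each variable free with probability $\theta=(c_0h)^{-d}$, where $d=O(\tau)$ is the depth in (O3), and set the others to zero. Let $\mathcal E$ be the event that some gate now needs a decision tree deeper than $h$.

To bound $\Pr[\mathcal E]$, generate $(z,z')$ from two independent inputs and a uniform bit string $y$ that decides, at each position, which input goes to $z$. For fixed inputs the circuit is a circuit in $y$, and up to complementing variables our restriction is a standard random restriction. Thus $\Pr[\mathcal E]\le2^{O(w)-h}$. Choose $h=O(w)$ so that this is at most $n^{-k}(kb+1)^{-k}$. By Markov's inequality, all but an $n^{-k}$ fraction of $z$ satisfy $\Pr[\mathcal E\mid z]\le(kb+1)^{-k}$. Fix such a $z$.

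Outside $\mathcal E$, every object has a decision tree of depth $h'=O(wh)$. A monomial of degree at most $k$ comes from a path with at most $k$ answers equal to one. There are at most $(h'+1)^k$ such paths, and each yields at most $(h'+1)^k$ such monomials.

Each monomial counted by $\sigma_F$ survives the restriction with probability at least $\theta^k$, and $\sigma_F\le(kb+1)^k$ always. Therefore
$$\theta^kE_{z'}[\sigma_F]\le(h'+1)^{2k}+1,$$
which gives $\Lambda_0=w^{O(\tau)}$. ∎

A *split* is a partition of $\{1,\dots,k\}$ into $(L,I,J)$ with $|I|\ge|J|\ge1$, where $L$ may be empty. The next lemma covers the output of a program by few small rectangles.

**Lemma 3.** *Consider a $(W,\tau)$-program that lists only entries of its input. There is $\Lambda=w^{O(\tau)}$, and for each split, $z$ and $x_L$ there is a family $\mathcal R(z,x_L)$ of rectangles $X\times Y\subseteq[n]^I\times[n]^J$, such that:*

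1. *$\mu(X)\le\Lambda b^{-|I|}$ and $\mu(Y)\le\Lambda b^{-|J|}$;*
2. *$E|\mathcal R(z,x_L)|\le1+\Lambda Wb^{-|L|}$;*
3. *outside an event of probability $2kb/n$, if $x$ is listed on $z^x$, then for some split $(x_I,x_J)$ lies in a rectangle of $\mathcal R(z,x_L)$.*

*Proof.* Fix a split. If $z^{x_Q}$ is not good for some $Q\subseteq L$, let the family be empty. Otherwise put
$$X_F=\{x_I:F\text{ is sensitive to }x_{L\cup I}\text{ at }z\},\qquad Y_F=\{x_J:F\text{ is sensitive to }x_{L\cup J}\text{ at }z\}.$$
Sensitivity to $x_{L\cup I}$ at $z$ implies sensitivity to $x_I$ at $z^{x_Q}$ for some $Q\subseteq L$. Hence $\mu(X_F)\le\alpha:=2^k\Lambda_0b^{-|I|}$, and likewise $\mu(Y_F)\le\beta:=2^k\Lambda_0b^{-|J|}$. Start with the rectangles $X_F\times Y_{F'}$, where $(F,F')$ ranges over the arguments of binary operations in both orders.

*Covering.* Except with probability $kb/n+2^kn^{-k}\le2kb/n$, no $x_i$ is already on side $i$ of $z$, and all $z^{x_Q}$ are good. Suppose this holds and $x$ is listed on $z^x$. It cannot be listed on $z^{x_Q}$ for a proper subset $Q$, so the output cell holding it is sensitive to all of $x$.

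Take the first object that is sensitive to all of $x$. Since $k\ge2$, it is not a constant or an input position. By (S1) it is a binary operation. By (S2) its arguments are sensitive to proper subsets $I',I''$ whose union is $\{1,\dots,k\}$. Order them so that $|I'|\ge|I''|$. The split $(I'\cap I'',\,I'\setminus I'',\,I''\setminus I')$ gives property 3.

*Counting.* If $F$ is sensitive to $x_{L\cup I}$, it is nonblank on some $z^{x_Q}$ with $Q\subseteq L\cup I$. Exchanging $x_Q$ with the values it overwrites preserves both the distribution of $(z,x)$ and sensitivity. Using (O2) and Lemma 2,
$$\sum_FE[\mu(X_F)]\le2^k\sum_F\Pr[F\text{ nonblank on }z\text{ and sensitive to }x_{L\cup I}]\le2^kW_1\big(\Lambda_0b^{-|L|-|I|}+n^{-k}\big).$$
The analogous bound holds for $Y_F$.

Give $X\times Y$ the weight $\mu(X)/\alpha+\mu(Y)/\beta$, which is at most 2. By (O1), the expected total weight is $O(W_1b^{-|L|})$. Group the rectangles greedily so that every group has weight at most 3 and all but one have weight at least 1. Replace each group by the product of the union of its first sides and the union of its second sides. These sides have measures at most $3\alpha$ and $3\beta$, and properties 1 and 2 follow. ∎

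### A lower bound

Let $n=K^c$ for a fixed integer $c\ge3$, and fix $0<\varepsilon<1$. A power of two $b$ is *admissible* if $2^{\sqrt{\log K}}\le b\le K^{1/k}$. In this range, linear speedup means time $O(b)$ per processor.

Consider updates whose sides all have size $b$. A scheme is *fast at $b$* if every processor handles them by a $(W,\tau)$-program with $W\le b^{\lceil k/2\rceil-\varepsilon}$ and $\tau\le(\log K)^{1/3}$. It is *frugal at $b$* if every processor's list is determined by the seed, by $A_2,\dots,A_k$, and by $b^{1-\varepsilon}$ bits computed from $A_1$ and the seed. Frugality puts no limit on time.

**Theorem 2.** *Let $K$ be sufficiently large, and consider a $\lambda$-balanced scheme with $\lambda=(\log K)^{O(1)}$. Suppose that $k\ge3$ and the scheme is fast at every admissible $b$, or that $k\ge2$ and it is frugal at every admissible $b$. Then a uniformly random entry has $\Omega(\log\log K)$ owners in expectation.*

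*If the scheme is consistent, then there is no admissible $b$ at which it is frugal or, for $k\ge3$, fast.*

*Proof.* Let $x$ be a uniform entry. We show that a processor serving $x$ in a large update is unlikely to serve it in a much smaller one.

*Large updates.* Suppose the scheme is fast or frugal at an admissible $b$, and let $z$ be a uniform $b$-input. We define sets $C_{P,i}\subseteq[n]^{k-1}$, depending only on the seed and $z$, with two properties:

- $E[\mu(C_{P,i})]\le b^{-\varepsilon/2}$;
- except with probability $2kbK/n\le 2k/K$, every processor $P$ that lists $x$ on $z^x$ has $x_{-i}\in C_{P,i}$ for some $i$.

In the fast case apply Lemma 3 to each processor. For each split choose an $i\in J$. Put $x_{-i}$ in $C_{P,i}$ whenever $x_I$ lies in the first side of a rectangle of $\mathcal R(z,x_L)$. Since $|L|+|I|\ge\lceil k/2\rceil$, a split contributes expected measure at most
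$$\Lambda/b+\Lambda^2Wb^{-\lceil k/2\rceil}.$$
Here $\Lambda=b^{o(1)}$, so the total is at most $b^{-\varepsilon/2}$.

In the frugal case, say that a memory value *certifies* an index if that index belongs to every first side of a $b$-input producing the value. Since $P$ lists only entries of the update, the first coordinate of every listed entry is certified. A value certifying $j$ indices has probability at most $(b/n)^j\le2^{-j}$. A union bound over memory values shows that $O(b^{1-\varepsilon})$ indices are certified in expectation.

Let $C_{P,2}$ consist of those $x_{-2}$ for which $x_1$ is certified on $z^{x_1}$, and let the other sets be empty. Because $x_1$ is uniform in the first side of $z^{x_1}$, the expected measure is $O(b^{-\varepsilon})$.

*Small updates.* Let $b'<b$ be a power of two, and plant $x$ in an independent uniform $b'$-input to obtain an update $A'$. For each $i$, form a stream $\Sigma_i$ of $n/b'$ updates from $A'$ as follows. Keep all sides but the $i$th, and shift the elements of side $i$ cyclically within their blocks, all by the same amount, in every possible way. The $i$th sides partition $[n]$, so $\Sigma_i$ has $b'^{k-1}n$ distinct entries.

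Let $\mathcal B_{b'}$ be the event that the balance guarantee holds on all $k$ streams. Its probability is at least $7/8$.

Condition on the seed, on $z$, on $\Sigma_i$ as a set, and on $x_{-i}$. Then $x_i$ is uniform in $[n]$, and $A'$ is the member of $\Sigma_i$ containing $x$. If the guarantee holds on $\Sigma_i$, a given processor therefore lists $x$ on $A'$ with probability at most
$$\frac{\lambda(b'^{k-1}n/K+1)}{n}\le\frac{2\lambda b'^{k-1}}K.$$
The event $x_{-i}\in C_{P,i}$ is determined by the conditioning, and its probability is $E[\mu(C_{P,i})]$. Summing over $P$ and $i$,
$$\Pr[\mathcal B_{b'}\text{ and some processor lists }x\text{ on both }A'\text{ and }z^x]\le2k\lambda b'^{k-1}b^{-\varepsilon/2}+2k/K.\tag{2}$$

*Consistent schemes.* Take $b'=1$. With probability at least $3/8$, the event $\mathcal B_1$ holds and $x$ is listed on both updates. Consistency forces the same processor to list it. But the right side of (2) is $o(1)$, a contradiction.

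*Counting owners.* Put $b_0=2^{\lceil\sqrt{\log K}\rceil}$ and $b_{j+1}=b_j^{\lceil4k/\varepsilon\rceil}$. There are $\ell=\Theta(\log\log K)$ admissible terms. Plant the same $x$ in an independent random input of each size.

For each $j$, with probability at least $5/8$, the event $\mathcal B_{b_j}$ holds and some processor lists $x$ at size $b_j$. For each pair of sizes, the right side of (2) is at most $2k\lambda b_0^{-\varepsilon/4}+2k/K=o(\ell^{-2})$. The expected number of distinct owners is thus at least $5\ell/8-o(1)$. ∎

Theorem 1 matches this bound in both models, for example with $\varepsilon=1/2$. Its scheme is $O(\log K\log\log K)$-balanced. For admissible $b$ we have $M<K$, so each $B_i$ has $O(sr)=O(b^{1/(2k)}\log n)$ elements with high probability, by the moment argument of Lemma 1. Let a processor list nothing if this bound fails. It then needs to retain only $B_1$ from the first side. Alternatively, it can compact the $B_i$ and enumerate their product in $O(1)$ steps with $b(\log n)^{O(1)}$ threads.

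### Independence

We return to consistent assignments and ask how random they can be. For $t\ge2$ define
$$\gamma_t(i,j)=\min_{p,q\ge1,\ pq\ge2}\ \frac{i(p-1)+j(q-1)}{\min(t,pq)-1},\qquad \gamma=\gamma_t(\lfloor k/2\rfloor,\lceil k/2\rceil),$$
where $p$ and $q$ are integers. The function $\gamma_t$ is symmetric, nondecreasing and concave, and it is at most $\min(i,j)$. Hence $\gamma_t(i,j)\le\gamma$ for all integers $i,j\ge1$ with $i+j\le k$.

**Theorem 3.** *Fix $t\ge2$. Let $b\to\infty$ be a power of two, and let $n\le b^{O(1)}$.*

*(a) For every $\varepsilon>0$ there is a random $h:[n]^k\to[K]$, depending on $b$, such that*
$$\Pr[h(x^1)=c_1,\dots,h(x^e)=c_e]\le(1+o(1))K^{-e}$$
*for all $e\le t$, all distinct $x^1,\dots,x^e$ and all $c_1,\dots,c_e$. Any bucket of $h$ within an update with sides of size at most $b$ can be listed in expected time $O(b^\varepsilon(b^{k-\gamma}+b^k/K))$. That many threads can list it in $O(1)$ steps, with failure probability $n^{-c}$ for any constant $c$.*

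*(b) Let $n\ge(bK)^t$. Let $S\subseteq[n]^k$ be a random set that contains any $e\le t$ distinct entries with probability $O(K^{-e})$. Consider a shallow $(W,\tau)$-program, drawn jointly with $S$, that lists only entries of its input. Suppose that for every $b$-input and every entry $x$ of it,*
$$\Pr[x\in S\text{ and }x\text{ is listed}]\ge1/(2K).$$
*Then $W\ge b^{k-\gamma-o(1)}$.*

*(c) If in addition the events $x\in S$ are exactly 4-wise independent with probability $1/K$, and $n\ge(b^kK)^8$, then $W\ge b^{k-o(1)}$.*

Writing the output already forces $\tau W\ge b^k/(2K)$. Parts (a) and (b) therefore determine the exponent for every $K$ allowed in (b).

*Proof of (a).* Put $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$, and write $x=(u,v)$ with $u\in[n]^i$ and $v\in[n]^j$. Let $d_0=t^2$, and choose a constant $D>d_0$ with $(k+\gamma d_0)/D<\varepsilon$. Round $b$ up to $B^D$, where $B$ is a power of two. Let $Q$ be the largest power of two not exceeding $B^\gamma$. All hash functions below are mutually independent and $\Theta(\log n)$-wise independent.

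Each entry follows a path in a tree of depth $D$ and degree $B^k$. From a node $\nu$ at level $d-1$ it moves to the child
$$\big(f_d(\nu,u),\,g_d(\nu,v)\big)\in[B^i]\times[B^j].$$
Every node below level $d_0$ receives a hashed color in $[Q]$. Concatenate the $D-d_0$ colors on the path of $x$ with a further hash value $\varphi(x)\in[K]$. Let $h(x)$ be the first $\log K$ bits.

*Independence.* It suffices to bound the probability of prescribed colors, since $\varphi$ is $t$-wise independent and truncation preserves the bound. Let $\Pi_d$ partition the $e$ entries by their node at level $d$, and put $\delta_d=e-|\Pi_d|$. Given the paths, the colors have prescribed values with probability at most $\prod_{d>d_0}Q^{-e+\delta_d}$. So we need
$$E\big[Q^{\sum_{d>d_0}\delta_d}\big]\le1+o(1).$$

Outcomes with $\delta_{d_0+1}=0$ contribute at most 1. Fix any other sequence of partitions. It has $\delta_d\ge1$ for all $d\le d_0$.

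A class of $e'$ entries with $p$ distinct first halves and $q$ distinct second halves has $e'\le\min(t,pq)$. It stays together for one level with probability
$$B^{-i(p-1)-j(q-1)}\le B^{-\gamma(e'-1)}.$$
Different classes sit at different nodes and behave independently. Hence a level with $\Pi_d=\Pi_{d-1}$ has conditional probability at most $B^{-\gamma\delta_d}$.

At most $t-1$ levels change the partition, and $\delta_d\le t-1$ at each. The sequence thus has probability at most $B^{-\gamma(\sum_{d=1}^D\delta_d-(t-1)^2)}$. Its contribution is at most $B^{-\gamma(d_0-(t-1)^2)}\le B^{-\gamma}$. There are $O(1)$ sequences, which proves the bound.

*Listing.* Fix a full color sequence, and call a node *active* if the colors on its path match. The entries of the update that reach $\nu$ form a product $U_\nu\times V_\nu$. Compute these two lists for all active nodes, from the root down.

At level $d$ there are $O(B^{\gamma d_0+(k-\gamma)d})$ active nodes in expectation. The lists are independent of the colors and have expected sizes at most $B^{i(D-d)}$ and $B^{j(D-d)}$. Expanding a node costs $O(B^k(1+|U_\nu|+|V_\nu|))$. Since $j\le k-\gamma$, each level costs $O(B^{k+\gamma d_0}b^{k-\gamma})$ in expectation. The same bound covers enumerating the products at the active leaves, each of expected size at most one.

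If $K\ge Q^{D-d_0}$, a bucket needs one color sequence and a test of $\varphi$. Otherwise it needs at most $b^\gamma/K$ sequences. This gives the stated time.

With high probability, every list and every set of active children has size $O(\text{its mean}+\log n)$, by the moment argument of Lemma 1. Compacting them at each of the $D$ levels gives the parallel version. Its polylogarithmic overhead is absorbed by $b^\varepsilon$. ∎

*Proof of (b).* Apply Lemma 3 for each seed. For a split $(L,I,J)$, put $i=|I|$ and $j=|J|$, and view
$$S_{x_L}=\{(x_I,x_J):x\in S\}$$
as a bipartite graph. Let $R=|\mathcal R(z,x_L)|$, and let $m$ be the measure of the edges covered by these rectangles. Since $2kb/n\le1/(4K)$, some split has
$$E[m]\ge3^{-k}/(4K).\tag{3}$$
Fix this split. We show that a small $R$ forces too many copies of a certain subgraph.

Let $(p,q)$ attain $\gamma_t(i,j)$, and put $e=\min(t,pq)$. Minimality gives $p(q-1)<e$ and $(p-1)q<e$, since otherwise $q$ or $p$ could be decreased. Thus $e\ge p,q$, and $e=p(q-1)+a$ with $1\le a\le p$. Let $H$ have $p$ left and $q$ right vertices. The last right vertex has $a$ neighbors, and the others are joined to all left vertices.

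In a bipartite graph of density $\eta$, a uniformly random side-preserving map of $H$ is a homomorphism with probability at least $\eta^e$. This is a known case of Sidorenko's inequality [10], and we include the short proof. Let $d(y)$ be the normalized degree of a right vertex $y$. Let $N$ be the common neighborhood of $a$ independent uniform left vertices. Apply Jensen's inequality to the other $p-a$ left vertices, then Hölder's inequality, then Jensen's inequality twice. The probability is at least
$$E\Big[\mu(N)\Big(\int_Nd^{\,p-a}\Big)^{q-1}\Big]\ge E\Big[\Big(\int_Nd^{\,(p-a)(q-1)/q}\Big)^q\Big]\ge\Big(\int d^{\,e/q}\Big)^q\ge\eta^e.$$

Assign each covered edge to one rectangle containing it. A rectangle $X\times Y$ that receives measure $m'$ contributes at least $m'^e/(\mu(X)^{e-p}\mu(Y)^{e-q})$ to the homomorphism density of $H$ in $S_{x_L}$. These contributions are disjoint. We also have
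$$i(e-p)+j(e-q)=(e-1)(i+j-\gamma_t(i,j)).$$
By property 1 of Lemma 3 and convexity, the density is at least
$$\frac{m^e}{R^{e-1}}\;\Lambda^{-2e}\,b^{(e-1)(i+j-\gamma_t(i,j))}.$$

On the other hand, its expectation is $O(K^{-e}+1/n)=O(K^{-e})$. An injective map uses $e$ distinct entries, and a random map is non-injective with probability $O(1/n)$.

Hölder's inequality gives $E[m^e/R^{e-1}]\ge E[m]^e/E[R]^{e-1}$. Combining this with (3),
$$E[R]=\Omega\big(\Lambda^{-4}b^{\,i+j-\gamma_t(i,j)}\big).$$
The exponent of $b$ is at least 1 and $\Lambda=b^{o(1)}$, so $E[R]\ge2$ for large $b$. Property 2 of Lemma 3 now gives $W\ge b^{k-\gamma_t(i,j)-o(1)}\ge b^{k-\gamma-o(1)}$. ∎

*Proof of (c).* Keep the split from (3). Let $\phi$ be the indicator of $S_{x_L}$ minus $1/K$, and define
$$\|\phi\|^4=E_{u,u',v,v'}\big[\phi(u,v)\phi(u,v')\phi(u',v)\phi(u',v')\big].$$
By 4-wise independence, only terms with $u=u'$ or $v=v'$ have nonzero expectation. So $E\|\phi\|^4\le2/n$, and $\|\phi\|\le n^{-1/8}\le b^{-k}/K$ except with probability $2n^{-1/2}$.

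Two applications of Cauchy–Schwarz give $|\int_{X\times Y}\phi|\le\|\phi\|$ for every rectangle. Outside the exceptional event, each of our rectangles thus covers edges of measure at most $2\Lambda^2b^{-i-j}/K$. Hence
$$E[m]\le2\Lambda^2b^{-i-j}E[R]/K+2n^{-1/2}.$$
By (3), $E[R]=\Omega(b^{i+j}/\Lambda^2)$. Property 2 of Lemma 3 gives $W\ge b^{k-o(1)}$. ∎

Parts (b) and (c) also apply to samplers of $k$-subsets, as in [13]. Take the transaction to be a disjoint union of the $k$ sides, and ignore subsets that do not meet every side.

## 7 Counting frequent itemsets in transactional streams: a case study

A stream consists of transactions $T\subseteq[n]$. The *support* $\sup(x)$ of a $k$-itemset $x$ is the number of transactions containing it. Let $Z$ be the number of $k$-itemsets with positive support.

Kutzkov and Pagh [13] estimate how many itemsets reach a given support using time $O(|T|^{\lceil k/2\rceil}\log\log|T|)$ per transaction. General methods for streams of sets estimate $Z$ itself [16], or other statistics when supports are bounded [4]. We handle arbitrary supports by taking a separate sample for each transaction size and joining the samples in a telescoping sum, as in multilevel Monte Carlo [11].

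**Theorem 4.** *Let $\psi:\mathbb N\to[0,1]$ satisfy $\psi(0)=0$, and let $0<\varepsilon,\delta<1/2$. Put $\Psi=\varepsilon^{-2}\log^3n\cdot\log(\delta^{-1}\log n)$. One pass suffices to estimate $\sum_x\psi(\sup(x))$ within additive error $\varepsilon Z$, with probability $1-\delta$. The algorithm uses expected time $O(\Psi|T|)$ per transaction and $O(\Psi)$ words in addition to the current transaction.*

*Proof.* Represent itemsets as increasing tuples, and discard transactions with fewer than $k$ items. Put $T$ in class $\ell$ if $2^\ell\le|T|<2^{\ell+1}$. Let $\sup_\ell$ count only transactions of class at most $\ell$. Then
$$\sum_x\psi(\sup(x))=\sum_\ell\sum_x\big(\psi(\sup\nolimits_\ell(x))-\psi(\sup\nolimits_{\ell-1}(x))\big).$$
The terms for class $\ell$ vanish outside the union $X_\ell$ of the boxes $T^k$ of that class. Moreover, $|X_\ell|\le Z':=k^kZ$.

Suppose first that we know a power of two $\Gamma\ge Z'$. Classes with $2^{\ell k}>\Gamma$ are then empty. For each other class, draw an independent sample as in Lemma 1, with $r=2$, $m_i=2^\ell$ and $m_0=\Gamma/2^{\ell k}$. Its rate is $1/\Gamma$.

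Record $\sup_\ell$ and $\sup_{\ell-1}$ for the sampled itemsets. This involves only transactions of class at most $\ell$. For such a transaction, step 5 of Section 5 enumerates $(|T|/2^\ell)^k\le2^k$ tuples in expectation, so the expected time is $O(|T|)$. At most $Z/\Gamma\le1$ itemsets are stored in expectation.

Multiplying the sampled terms by $\Gamma$ gives an unbiased estimate of the sum for class $\ell$. By Lemma 1 with $b_i=2^\ell$, its second moment is at most $\Gamma^2(2+3^k)^2$. The sum over classes therefore has variance $O(\Gamma^2\log n)$.

Put $\varepsilon'=\varepsilon/(8k^k)$ and average a batch of $O(\varepsilon^{-2}\log n)$ copies. Abandon the batch if it stores more than ten times as many itemsets as it has samples. With probability at least $4/5$, it is not abandoned and has error at most $\varepsilon'\Gamma$. Taking the median of $O(\log(\delta^{-1}\log n))$ batches reduces the failure probability to $\delta/O(\log n)$.

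Run this for all $O(\log n)$ powers of two $\Gamma$, up to the first that is at least $k^kn^k$. The same samples, with $\psi$ replaced by the indicator of positive support, estimate $Z'$ within $\Gamma/8$ whenever $\Gamma\ge Z'$.

If $Z=0$, return zero. Otherwise go down from the largest guess, and stop when the estimate of $Z'$ is at least $\Gamma/4$. We stop no later than the guess in $[Z',2Z')$, and at that time $\Gamma\le8Z'$. The estimate for this guess has error at most $8\varepsilon'Z'=\varepsilon Z$. There are $O(\Psi)$ samples in total, which gives the time and space bounds. ∎

A threshold function $\psi$ counts the frequent itemsets. If at least an $\alpha$ fraction of the $Z$ itemsets are frequent, replacing $\varepsilon$ by $\alpha\varepsilon$ gives relative error $\varepsilon$. Compared with [13], the dependence on accuracy and the logarithmic factors are worse, but the dependence on transaction length is linear for every fixed $k$.
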